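# States vs. Accuracy in Weighted Automata: A Length-Independent Tradeoff

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted finite automata are linear recurrent models of sequences that include hidden Markov models. Approximate minimization asks for the $r$-state automaton closest in $\ell^2$ to a given larger one. The problem is nonconvex, and the standard guarantee for spectral truncation does not compare its output with the optimum. We give a deterministic polynomial-time algorithm that, for any $\delta>0$, returns at most $(1+\delta)r$ states and has squared error within a factor $1+1/\delta$ of the best $r$-state automaton. The factor is independent of the alphabet, the input size, the string lengths and the conditioning. With no extra states, the factor is $r+1+\varepsilon$. We also prove that, under the Small-Set Expansion Hypothesis, no constant factor is possible without extra states. As an application, we obtain an agnostic learning guarantee for weighted automata that requires no singular value assumption.

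## 1 Introduction

Weighted finite automata (WFAs) assign a number to a string by multiplying one matrix per letter. They cover hidden Markov models, probabilistic automata and predictive state representations, and they are the output of spectral learning algorithms [12]. The cost of storing and evaluating a WFA is governed by its number of states.

*Exact minimization* removes all redundant states in polynomial time [5]. It rarely helps with a model estimated from data, since an arbitrarily small perturbation can make every state necessary.

Balle, Panangaden and Precup [3, Sec. 7.1] therefore posed *approximate minimization*: given a WFA computing $f$, find an $r$-state WFA computing a function $g$ that minimizes $\|f-g\|_2$. As the problem is nonconvex, they proposed truncating a canonical form to $k$ states. Its squared error is at most $\sum_{i>k}\sigma_i^2$, where the $\sigma_i$ are the singular values of the Hankel matrix $(f(uv))_{u,v}$.

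This bound can exceed the optimum by an arbitrary factor. If $f$ is the indicator of one string of length $\ell$, the bound is $\ell+1-k$, although the zero function has error $1$. Later work found optimal approximations for one-letter alphabets in the Hankel spectral norm [2] and formulated the multi-letter problem in operator-theoretic terms [13]. To our knowledge, no published polynomial-time algorithm for the original problem has an approximation ratio that depends only on the number of states allowed.

We give such an algorithm, and show that a constant ratio is achievable with any fixed fraction of extra states but, conditionally, not without them. Sec. 2 states the problem and a semidefinite lower bound on the optimum. Sec. 3 presents the rounding theorem, the approximation guarantee, the hardness result and the application to learning. Sec. 4 discusses earlier work. All proofs are in the appendix.

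## 2 Problem setting and preliminaries

Let $\Sigma$ be an alphabet of $m$ letters. A WFA with $n$ states consists of vectors $\alpha,\beta\in\mathbb R^n$ and matrices $A_a\in\mathbb R^{n\times n}$ for $a\in\Sigma$. It computes
$$f(w)=\alpha^\top A_w\beta,\qquad A_w:=A_{w_1}\cdots A_{w_\ell}\quad\text{for } w=w_1\cdots w_\ell\in\Sigma^*.$$
The input is a WFA with rational weights and $\|f\|^2:=\sum_w f(w)^2<\infty$. After exact minimization, we may assume that it is minimal. Running times count bit operations.

### 2.1 Approximate minimization

Our benchmark is
$$\mathrm{OPT}_r(f):=\inf\{\|f-g\|^2:\ g\text{ is computed by a real WFA with at most } r\text{ states}\}.$$
The competing automaton is arbitrary. It need not arise from the input by deleting or projecting states.

### 2.2 A semidefinite lower bound

On symmetric $n\times n$ matrices, define
$$\mathcal E(X):=\sum_{a\in\Sigma}A_aXA_a^\top,\qquad \mathcal F(X):=\beta\beta^\top+\mathcal E(X).$$
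The Gramian $W:=\sum_wA_w\beta\beta^\top A_w^\top$ is positive definite and satisfies $W=\mathcal F(W)$ and $\|f\|^2=\alpha^\top W\alpha$ (Lemma 1). Consider
$$v_r:=\min_P\ \alpha^\top(W-P)\alpha\qquad\text{s.t.}\qquad 0\preceq P\preceq\mathcal F(P),\quad \operatorname{Tr}(W^{-1}P)\le r.\tag{SDP}$$

**Proposition 1 (Relaxation).** *For every $r\ge1$, we have $v_r\le\mathrm{OPT}_r(f)$. A rational feasible point of value at most $v_r+\varepsilon$ can be computed in time polynomial in the input size and $\log(1/\varepsilon)$.*

The proof is in App. III. The matrix $P$ records how much of each input state the smaller automaton retains. The constraint $P\preceq\mathcal F(P)$ says that a state can be retained only to the extent that its successors are.

## 3 Approximation analysis

### 3.1 Upper bound

A solution of (SDP) may have full rank, and discarding its small eigenvalues can violate $P\preceq\mathcal F(P)$. Our main tool shows that low rank is unnecessary. Only the number of *positive* eigenvalues matters (proof in App. IV).

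**Theorem 1 (Rounding).** *Let $Q$ be a rational symmetric matrix with $Q\preceq\mathcal F(Q)$ and at most $k<n$ positive eigenvalues. In time polynomial in the input size, the size of $Q$ and $\log(1/\varepsilon)$, one can compute a rational WFA with at most $k$ states whose function $g$ satisfies*
$$\|f-g\|^2\le\alpha^\top(W-Q)\alpha+\varepsilon.$$

The difficulty is that the output must use the same transition matrices at every position of a string. We express this requirement as a fixed-point equation for a holomorphic self-map of a matrix ball. The available bound on its contraction rate can be exponentially close to one, so we compute the fixed point by analytic continuation instead of iteration.

Since $\mathcal F$ is affine and fixes $W$, we can extrapolate from $W$ through $P$ without violating the matrix inequality. This makes the small eigenvalues negative. With $\gamma:=(k+1)/(k+1-r)$, the algorithm is:

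1. Solve (SDP) to obtain $P$.
2. Set $Q:=\gamma P-(\gamma-1)W$.
3. Round $Q$ using Theorem 1.

Its guarantee is as follows (proof in App. V).

**Theorem 2 (Approximate minimization).** *Let $1\le r\le k$ and $\varepsilon\in(0,1)$. A deterministic algorithm, running in time polynomial in the input size and $\log(1/\varepsilon)$, returns a WFA with at most $k$ states whose function $g$ satisfies*
$$\|f-g\|^2\le\Big(\frac{k+1}{k+1-r}+\varepsilon\Big)\,\mathrm{OPT}_r(f).$$

The running time remains polynomial even when most of the mass of $f$ lies on exponentially long strings. Taking $k=r$ gives the factor $r+1+\varepsilon$ with no extra states. In general, the tradeoff has a symmetric form.

**Corollary 1.** *For every rational $\delta>0$, one can compute in polynomial time a WFA with at most $(1+\delta)r$ states and squared error at most $(1+1/\delta)\,\mathrm{OPT}_r(f)$.*

For example, $2r$ states suffice for twice the optimal squared error, and $(1+1/\varepsilon)r$ states suffice for a factor $1+\varepsilon$.

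### 3.2 Lower bound

The factor in Corollary 1 diverges as $\delta\to0$. We show that this is unavoidable under a standard conjecture of Raghavendra and Steurer [17].

**Small-Set Expansion Hypothesis (SSEH).** *For every $\nu>0$ there is $\delta_0>0$ such that the following is NP-hard. Given a regular graph on $n$ vertices with random-walk matrix $M$, and $d=\delta_0n$, distinguish between:*

- *Yes: some set $S$ of $d$ vertices has $\mathbf 1_S^\top M\mathbf 1_S\ge(1-\nu)d$.*
- *No: every set $S$ of $d$ vertices has $\mathbf 1_S^\top M\mathbf 1_S\le\nu d$.*

**Theorem 3 (Hardness).** *Assume SSEH. For every integer $c\ge1$ there is $\delta>0$ such that, given $f$, $r$ and $\tau>0$, it is NP-hard to distinguish*
$$\mathrm{OPT}_r(f)\le\tau\qquad\text{from}\qquad \mathrm{OPT}_{\lfloor(1+\delta)r\rfloor}(f)>c\,\tau.$$
*Here the alphabet is part of the input.*

The proof is in App. VI. The error of a square-summable candidate can be evaluated exactly through the Gramian of $f-g$. Hence, under SSEH and $\mathrm P\ne\mathrm{NP}$, no polynomial-time algorithm attains a constant factor with $r$ states, or even with $(1+o(1))r$ states.

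### 3.3 Agnostic learning

An empirical distribution on strings is computed by its prefix tree, which is a WFA. Compressing it yields a learning algorithm (proof in App. V).

**Corollary 2.** *Let $p$ be any probability distribution on $\Sigma^*$ and let $\delta>0$ be rational. From $N$ independent samples, in time polynomial in $m$, their total length and the bit length of $\delta$, one can compute a WFA with at most $(1+\delta)r$ states such that, with probability at least $1-\eta$,*
$$\|p-g\|\le\sqrt{1+1/\delta}\,\bigg(\sqrt{\mathrm{OPT}_r(p)}+\frac{2+2\sqrt{\log(1/\eta)}}{\sqrt N}\bigg).$$

If $p$ is itself computed by $r$ states, take $\delta=1/(r+1)$. Then $O(r\log(e/\eta)/\varepsilon^2)$ samples give an $r$-state WFA within $\ell^2$ distance $\varepsilon$, however small the Hankel singular values of $p$ are.

## 4 Related work

The closest work is that of Balle et al. [3], whose problem we study. The one-letter result [2] and the multi-letter framework [13] build on Adamyan–Arov–Krein theory and concern the Hankel spectral norm. For one letter, our objective is discrete-time $H_2$ model reduction, where standard iterative methods seek first-order optimality [10]. In learning, the classical spectral guarantees assume a correctly specified model and depend on a smallest singular value [12], although they control the stronger total variation distance.

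Functions on strings of one fixed length $q$ are tensors, and their automata are tensor trains. There, successive SVDs lose a factor $q-1$ in squared error [15]. Mahankali et al. [14] obtain relative error $1+\varepsilon$ with rank $\widetilde O(qr/\varepsilon)$. Cedillo Vayson de Pradenne and Cotler [6] obtain proper approximations with additive error, in polynomial time for fixed rank and accuracy. These methods choose separate matrices for each position, so they do not address automata with cycles.

Several ideas in our proof are classical. Relaxing a projector to a matrix of bounded trace is standard in PCA. Finding a definite invariant subspace as a fixed point on an operator ball goes back to Krein's proof of Pontryagin's theorem. Indefinite geometry was applied to Hankel approximation by Ball and Helton [1] and Treil and Volberg [19], and in several noncommuting variables by Popescu [16]. Path following by Taylor expansion is a standard numerical technique. The ratio $(k+1)/(k+1-r)$ also occurs in column subset selection [11]. What we add is the relaxation for automata, its rounding in polynomial time over any alphabet, and the hardness reduction.

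## 5 Conclusion

Approximate minimization of weighted automata admits a constant-factor polynomial-time approximation once any fixed fraction of extra states is allowed. Under SSEH, a vanishing fraction does not suffice.

**Limitations and future work.** We do not know whether $1+1/\delta$ is the best dependence on $\delta$. The hardness result is conditional and uses a growing alphabet. The output may take negative values, and an $\ell^2$ guarantee does not imply one in total variation. We have not optimized or implemented the algorithm.

# Appendix

## I Summary of notation

| Symbol | Meaning |
|---|---|
| $f_x$ | The function $w\mapsto x^\top A_w\beta$, so that $f=f_\alpha$ |
| $L_ah$ | The function $w\mapsto h(aw)$ |
| $n_+(X)$ | Number of positive eigenvalues of $X$ |
| $X^\sharp$ | The block matrix $\operatorname{diag}(1,X,\dots,X)$, with $m$ copies of a possibly rectangular $X$ |
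| $T$ | The matrix $[\beta,A_1,\dots,A_m]$, so that $\mathcal F(X)=TX^\sharp T^\top$ |
| $X^*$, $\lVert X\rVert_2$ | Conjugate transpose and operator norm |

We use standard facts about rational linear algebra. Solving linear systems and diagonalizing a symmetric matrix by rational congruence take polynomial time. A positive definite rational matrix of polynomial bit length has smallest eigenvalue at least $2^{-\mathrm{poly}}$.

## II Useful lemmas

**Lemma 1.** *For a minimal WFA with $\|f\|<\infty$ and every $t\in[0,1]$,*
$$(I-t\mathcal E)^{-1}(X)=\sum_wt^{|w|}A_wXA_w^\top.$$
*The Gramian $W$ is positive definite, rational and computable in polynomial time. One can also compute in polynomial time a rational $\omega>0$ with $\omega\le\mathrm{OPT}_r(f)$ for all $r<n$.*

*Proof.* By minimality there are strings $u_1,\dots,u_n$ and $v_1,\dots,v_n$, of length less than $n$, such that $\{A_{u_i}^\top\alpha\}$ and $\{A_{v_j}\beta\}$ are bases. Exact minimization finds them [5]. Each entry of $w\mapsto A_w$ is therefore a linear combination of the square-summable functions $w\mapsto f(u_iwv_j)$. Thus $\sum_w\|A_w\|_F^2<\infty$, and the Neumann series converges. In particular $W=(I-\mathcal E)^{-1}(\beta\beta^\top)$. It is positive definite because the vectors $A_{v_j}\beta$ span.

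The matrix $H_f=(f(u_iv_j))_{i,j}$ is invertible. If $g$ has fewer than $n$ states, the corresponding matrix $H_g$ is singular. The strings in each row are distinct, so
$$\|H_f^{-1}\|_F^{-2}\le\|H_f-H_g\|_F^2\le n\|f-g\|^2.$$
Take $\omega=1/(n\|H_f^{-1}\|_F^2)$. ∎

**Lemma 2.** *If $g\in\ell^2(\Sigma^*)$ is computed by at most $r$ states, then $g$ lies in a subspace $V\subset\ell^2(\Sigma^*)$ of dimension at most $r$ such that*
$$\operatorname{dist}(h,V)^2\ge\sum_a\operatorname{dist}(L_ah,V)^2\qquad\text{for all }h\in\ell^2(\Sigma^*).$$

*Proof.* Let $V$ be the span of the functions $w\mapsto g(uw)$ for $u\in\Sigma^*$. They are square-summable, and each is obtained by changing only the initial vector of the automaton. Hence $\dim V\le r$. Also $L_aV\subseteq V$. For $v\in V$,
$$\|h-v\|^2\ge\sum_a\|L_ah-L_av\|^2\ge\sum_a\operatorname{dist}(L_ah,V)^2.\qquad∎$$

**Lemma 3.** *Let $\mathbb B$ be the open unit ball of a finite-dimensional complex normed space. Let $\Phi:\mathbb B\to\mathbb B$ be holomorphic and let $e\in\mathbb B$. For complex $t$ with $|t|<1-\|e\|$, the equation $X=t\Phi(X)+e$ has a unique solution $X(t)\in\mathbb B$. This solution is holomorphic in $t$, and $I-t\Phi'(X(t))$ is invertible.*

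*Proof.* The Earle–Hamilton theorem [7] states that a holomorphic $h:\mathbb B\to\mathbb B$ with $\sup\|h\|<1$ has a unique fixed point, to which its iterates converge from every starting point. Apply it to $h=t\Phi+e$.

The iterates starting at $0$ are holomorphic in $t$ and uniformly bounded. By Montel's theorem, their pointwise limit $X(t)$ is holomorphic.

For fixed $t$, Montel's theorem also shows that the iterates of $h$ converge locally uniformly to a constant. Their derivatives at the fixed point are $(t\Phi'(X(t)))^i$, which must therefore tend to zero. Hence $1$ is not an eigenvalue of $t\Phi'(X(t))$. ∎

## III Analysis of the relaxation

*Proof of Proposition 1.* Let $g\in\ell^2$ have at most $r$ states. Take $V$ from Lemma 2, let $\Pi$ be the orthogonal projector onto $V$, and define $P\succeq0$ by $x^\top Px=\|\Pi f_x\|^2$. Since $\|f_x\|^2=x^\top Wx$,
$$x^\top(W-P)x=\operatorname{dist}(f_x,V)^2.$$
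We have $L_af_x=f_{A_a^\top x}$, so Lemma 2 gives $W-P\succeq\mathcal E(W-P)$. Because $W=\mathcal F(W)$, this is the constraint $P\preceq\mathcal F(P)$.

If $x_1,\dots,x_n$ are the columns of $W^{-1/2}$, the functions $f_{x_i}$ are orthonormal. Thus
$$\operatorname{Tr}(W^{-1}P)=\sum_i\|\Pi f_{x_i}\|^2\le\dim V\le r.$$
Finally, $\alpha^\top(W-P)\alpha=\operatorname{dist}(f,V)^2\le\|f-g\|^2$. This proves $v_r\le\mathrm{OPT}_r(f)$.

For the running time, set $P_0=\frac1{2n}(I-\frac12\mathcal E)^{-1}(\beta\beta^\top)$. The series in Lemma 1 gives $0\prec P_0\preceq W/(2n)$, and
$$\mathcal F(P_0)=2P_0+(1-1/n)\beta\beta^\top\succ P_0,\qquad \operatorname{Tr}(W^{-1}P_0)\le\tfrac12.$$
So the feasible set contains a ball of radius $2^{-\mathrm{poly}}$ around the known rational point $P_0$. It lies in a ball of radius $2^{\mathrm{poly}}$, since feasible points satisfy $0\preceq P\preceq rW$. Under these two conditions, an exactly feasible, rational, $\varepsilon$-optimal point of a rational semidefinite program can be found in time polynomial in its size and $\log(1/\varepsilon)$ [8, 4]. ∎

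## IV Analysis of the rounding

### IV.1 Normalization

Let $Y=(I-\mathcal E)^{-1}(I)\succ0$. For $t>0$, the matrix $Q_t=Q-tY$ satisfies $n_+(Q_t)\le n_+(Q)$ and
$$\mathcal F(Q_t)-Q_t=\mathcal F(Q)-Q+tI\succ0.$$
It is singular for at most $n$ values of $t$. Try $n+1$ positive rational values with $t\,\alpha^\top Y\alpha\le\varepsilon/2$, and replace $Q$ by an invertible $Q_t$. This increases $\alpha^\top(W-Q)\alpha$ by at most $\varepsilon/2$. From now on, $Q$ is invertible and $Q\prec\mathcal F(Q)$.

Put $s=n_+(Q)\le k<n$. If $s=0$, then $g=0$ proves the theorem, so assume $s\ge1$. For invertible $S$, the change of basis
$$(\alpha,\beta,A_a,Q,W)\mapsto(S^{-\top}\alpha,\ S\beta,\ SA_aS^{-1},\ SQS^\top,\ SWS^\top)$$
preserves $f$, the value $\alpha^\top Q\alpha$ and the inequality $Q\prec\mathcal F(Q)$. By rational diagonalization and scaling by powers of two, we may assume
$$J:=Q^{-1}=\operatorname{diag}(D_+,-D_-),$$
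where $D_+$ and $D_-$ are diagonal, of sizes $s$ and $n-s$, with diagonal entries in $[1,4]$.

For $K\in\mathbb C^{(n-s)\times s}$, define
$$\|K\|_J:=\|D_-^{1/2}KD_+^{-1/2}\|_2,\qquad Z(K):=\begin{bmatrix}I_s\\K\end{bmatrix},\qquad G(K):=Z(K)^*JZ(K)=D_+-K^*D_-K.$$
Then $\frac12\|K\|_2\le\|K\|_J\le2\|K\|_2$. Moreover, $G(K)\succeq0$ exactly when $\|K\|_J\le1$, and $G(K)\succ0$ exactly when $\|K\|_J<1$. Let $T_+$ consist of the first $s$ rows of $T$, and $T_-$ of the remaining rows.

### IV.2 A holomorphic self-map of the ball

**Lemma 4.** *One can compute in polynomial time a rational matrix $C$ with $1+(m-1)s$ rows, and a rational $\mu>0$, such that every complex vector $y$ with $Cy=0$ satisfies*
$$(Ty)^*J(Ty)\ge y^*J^\sharp y+\mu\big(\|y\|^2+\|T_+y\|^2\big).\tag{1}$$

*Proof.* The inertia of a symmetric block matrix is the sum of the inertias of an invertible diagonal block and of its Schur complement [9]. Apply this in both ways to
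$$\begin{bmatrix}Q&T\\T^\top&J^\sharp\end{bmatrix}.$$
The Schur complement of $J^\sharp$ is $Q-TQ^\sharp T^\top=Q-\mathcal F(Q)\prec0$. So the block matrix is invertible and has $n_+(J^\sharp)=1+ms$ positive eigenvalues.

The Schur complement of $Q$ is $-\Omega$, where $\Omega:=T^\top JT-J^\sharp$. Hence $\Omega$ is invertible and has exactly $1+ms-s$ negative eigenvalues.

Write $\Omega=S^\top DS$ with $S$ rational and invertible and $D$ diagonal. Let $C$ consist of the rows of $S$ that correspond to negative entries of $D$. Then $\Omega$ is positive definite on the complex kernel of $C$. In a rational basis of this kernel, all forms in (1) have polynomial bit length. So (1) holds for some $\mu\ge2^{-\mathrm{poly}}$, which can be found by repeated halving. ∎

Define the square matrix $E(K)$, of size $1+ms$, and the maps $U$ and $\Phi$ by
$$E(K):=\begin{bmatrix}T_+\\C\end{bmatrix}Z(K)^\sharp,\qquad U(K):=E(K)^{-1}\begin{bmatrix}I_s\\0\end{bmatrix},\qquad \Phi(K):=T_-Z(K)^\sharp U(K).$$

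**Lemma 5.** *If $\|K\|_J\le1$, then $E(K)$ is invertible and, with $U=U(K)$,*
$$Z(\Phi(K))=TZ(K)^\sharp U,\tag{2}$$
$$G(\Phi(K))\succeq U^*G(K)^\sharp U+\mu(U^*U+I).\tag{3}$$
*Consequently $\|\Phi(K)\|_J<1$ and $\|U\|_2\le2/\sqrt\mu$. Both $\Phi$ and $U$ are holomorphic on the open unit ball.*

*Proof.* Suppose $E(K)u=0$ with $u\ne0$, and let $y=Z(K)^\sharp u$. Then $y\neq0$, $Cy=0$, $T_+y=0$ and $y^*J^\sharp y=u^*G(K)^\sharp u\ge0$. The left side of (1) is nonpositive and the right side is positive, a contradiction. Thus $E(K)$ is invertible. Since $Z(K)^\sharp$ is affine in $K$, the maps $U$ and $\Phi$ are holomorphic.

By definition, $T_+Z(K)^\sharp U=I_s$ and $CZ(K)^\sharp U=0$. The first identity gives (2). For $x\in\mathbb C^s$, apply (1) to $y=Z(K)^\sharp Ux$. Here $Ty=Z(\Phi(K))x$, $T_+y=x$ and $\|y\|\ge\|Ux\|$, which gives (3).

Finally, (3) implies $4I\succeq G(\Phi(K))\succeq\mu(U^*U+I)\succ0$. This gives both norm bounds. ∎

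### IV.3 From an approximate fixed point to an automaton

Let $\Lambda:=\sum_w\|A_w^\top\alpha\|^2=\alpha^\top\big[(I-\mathcal E)^{-1}(I)\big]\alpha$, evaluated in the current basis. By Lemma 1, it is a rational number of polynomial bit length.

**Lemma 6.** *Let $K$ be real, with $\|K\|_J\le1$ and $\rho:=\|K-\Phi(K)\|_2\le\mu/32$. Write $Z=Z(K)$, $G=G(K)$ and $U=U(K)$. Then $G$ is invertible, and the $s$-state WFA given by*
$$[\hat\beta,\hat A_1,\dots,\hat A_m]:=U^\top,\qquad\hat\alpha:=G^{-1}Z^\top\alpha$$
*computes a function $g$ with*
$$\|f-g\|^2\le\alpha^\top(W-Q)\alpha+2\rho^2\Lambda/\mu.$$

*Proof.* **The norm of $g$.** We have $\|G-G(\Phi(K))\|_2\le4(\|K\|_2+\|\Phi(K)\|_2)\rho\le16\rho\le\mu/2$. Therefore (3) gives
$$G\succeq\hat\beta\hat\beta^\top+\frac\mu2I+\sum_a\hat A_aG\hat A_a^\top.$$
Since $G\succeq0$, this shows $G\succ0$. Put
$$\kappa:=\hat\alpha^\top G\hat\alpha=\alpha^\top Z\hat\alpha,\qquad\hat\Lambda:=\sum_w\|\hat A_w^\top\hat\alpha\|^2.$$
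Iterating the matrix inequality and dropping the positive semidefinite remainder yields
$$\|g\|^2+\frac\mu2\hat\Lambda\le\kappa.\tag{4}$$

**The correlation with $f$.** Let $R=Z-Z(\Phi(K))$, so that $\|R\|_2=\rho$. Equation (2) reads
$$Z=\beta\hat\beta^\top+R+\sum_aA_aZ\hat A_a^\top.$$
Iterating $\ell$ times and multiplying by $\alpha^\top$ and $\hat\alpha$ gives
$$\kappa=\sum_{|w|<\ell}\Big(f(w)g(w)+\alpha^\top A_wR\hat A_w^\top\hat\alpha\Big)+\sum_{|w|=\ell}\alpha^\top A_wZ\hat A_w^\top\hat\alpha.$$
The last sum tends to zero by Cauchy–Schwarz, because $\Lambda$ and $\hat\Lambda$ are finite. Applying Cauchy–Schwarz to the terms containing $R$,
$$\langle f,g\rangle\ge\kappa-\rho\sqrt{\Lambda\hat\Lambda}.\tag{5}$$
Combining (4) and (5), and maximizing over $\hat\Lambda\ge 0$,
$$\|f-g\|^2\le\|f\|^2-\kappa+2\rho\sqrt{\Lambda\hat\Lambda}-\frac\mu2\hat\Lambda\le\alpha^\top W\alpha-\kappa+\frac{2\rho^2\Lambda}\mu.$$

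**The comparison with $Q$.** Let $x=Q\alpha-Z\hat\alpha$. Then $Z^\top Jx=Z^\top\alpha-G\hat\alpha=0$. If $x^\top Jx$ were positive, $J$ would be positive definite on the $(s+1)$-dimensional span of $x$ and the columns of $Z$. This contradicts $n_+(J)=s$. Hence
$$\alpha^\top Q\alpha=(Q\alpha)^\top J(Q\alpha)=\kappa+x^\top Jx\le\kappa.\qquad∎$$

### IV.4 Computing an approximate fixed point

Brouwer's theorem already gives a real fixed point of $\Phi$. The next lemma approximates one efficiently.

**Lemma 7.** *For every integer $L\ge1$, one can compute a real rational $K$ with $\|K\|_J<1$ and $\|K-\Phi(K)\|_2\le2^{2-L}$, in time polynomial in $L$ and the size of the data.*

*Proof.* Set $t_j=1-2^{-j}$ and $\xi=2^{-2L-4}/L$. We construct real matrices $K_0,\dots,K_L$, with entries on a fixed dyadic grid of $O(L+\log n)$ bits, such that
$$\|K_j\|_J<1,\qquad e_j:=K_j-t_j\Phi(K_j)\quad\text{satisfies}\quad\|e_j\|_J\le j\,2^{-L-2}/L.\tag{6}$$
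Start with $K_0=0$.

**One step.** Suppose (6) holds for some $j<L$. Let $X(t)$ be the solution of $X=t\Phi(X)+e_j$ from Lemma 3. By uniqueness, $X(t_j)=K_j$ exactly.

Since $\|e_j\|_J\le2^{-j-3}$, the domain of $X$ contains the closed disc of radius $\frac34\,2^{-j}$ around $t_j$, and $\|X\|_J<1$ there. The step $t_{j+1}-t_j$ is $2/3$ of this radius. By Cauchy's estimates, the first $D$ terms of the Taylor series at $t_j$ approximate $X(t_{j+1})$ within $3(2/3)^D$. Take $D=O(L)$, evaluate these terms, and round to the grid, so that the result $K_{j+1}$ satisfies
$$\|K_{j+1}-X(t_{j+1})\|_J\le\xi.$$

We have $\|X(t_{j+1})\|_J\le t_{j+1}+\|e_j\|_J\le1-2^{-L}+2^{-L-2}$. Thus both $X(t_{j+1})$ and $K_{j+1}$ lie in the ball of radius $1-2^{-L-1}$. On that ball, Cauchy's estimate shows that $\Phi$ is $2^{L+1}$-Lipschitz. Since $e_j=X(t_{j+1})-t_{j+1}\Phi(X(t_{j+1}))$,
$$\|e_{j+1}-e_j\|_J\le(1+2^{L+1})\xi\le2^{-L-2}/L.$$
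This proves (6) for $j+1$. At the end, $\|K_L-\Phi(K_L)\|_J\le\|e_L\|_J+2^{-L}\le2^{1-L}$, so $K=K_L$ has the required accuracy.

**Cost of the Taylor coefficients.** The pair $(X,U)=(X(t),U(X(t)))$ solves
$$E(X)U=\begin{bmatrix}I_s\\0\end{bmatrix},\qquad X=t\,T_-Z(X)^\sharp U+e_j.$$
This is a square system in $(X,U)$, of degree at most three in $(t,X,U)$. Its coefficients and its base point $(t_j,K_j,U(K_j))$ are rational. Their bit length is polynomial uniformly in $j$, because they are determined by the grid point $K_j$.

The Jacobian in $(X,U)$ at the base point is invertible. Indeed, eliminating $U$ with the invertible matrix $E(K_j)$ leaves $I-t_j\Phi'(K_j)$, which is invertible by Lemma 3.

Write $z=t-t_j$, and let $y$ collect the entries of $(X-K_j,\,U-U(K_j))$. Multiplying by the inverse Jacobian puts the system in the form $y=\Psi(z,y)$. Here $\Psi$ is a cubic polynomial map with rational coefficients of polynomial bit length. Each of its monomials has degrees $a$ in $z$ and $b$ in $y$ with $2a+b\ge2$. Consequently, in the expansion $y=\sum_{i\ge1}y_iz^i$, each $y_i$ is obtained from $y_1,\dots,y_{i-1}$ with polynomially many arithmetic operations.

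Let $q$ be a common denominator of the coefficients of $\Psi$, of polynomial bit length. By induction, $q^{2i-1}y_i$ is an integer vector: a monomial of degrees $(a,b)$ contributes a denominator dividing $q^{1+2(i-a)-b}$, and this exponent is at most $2i-1$. By Lemma 5 and Cauchy's estimates, the entries of $y_i$ have magnitude at most $(2+2/\sqrt\mu)\,2^{(L+1)i}$. So all coefficients with $i<D$ have polynomial bit length, and each of the $L$ steps takes polynomial time. ∎

*Proof of Theorem 1.* Normalize as in App. IV.1, at a cost of $\varepsilon/2$. Choose $L$ so that $\rho_0=2^{2-L}$ satisfies $\rho_0\le\mu/32$ and $2\rho_0^2\Lambda/\mu\le\varepsilon/2$. A polynomially bounded $L$ suffices. Compute $K$ by Lemma 7 and return the automaton of Lemma 6. ∎

## V Proofs of the guarantees

*Proof of Theorem 2.* If $k\ge n$, return the minimal input automaton. Otherwise take $\omega$ from Lemma 1 and $\gamma=(k+1)/(k+1-r)$. By Proposition 1, compute a feasible $P$ with
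$$\alpha^\top(W-P)\alpha\le\mathrm{OPT}_r(f)+\varepsilon\omega/(2\gamma).$$
Let $Q=\gamma P-(\gamma-1)W$. Since $\mathcal F$ is affine and $\mathcal F(W)=W$,
$$\mathcal F(Q)-Q=\gamma(\mathcal F(P)-P)\succeq0.$$
Moreover,
$$W^{-1/2}QW^{-1/2}=\gamma\Big(W^{-1/2}PW^{-1/2}-\frac r{k+1}I\Big).$$
A positive semidefinite matrix of trace at most $r$ has at most $k$ eigenvalues strictly greater than $r/(k+1)$. Hence $n_+(Q)\le k$. Theorem 1, with accuracy $\varepsilon\omega/2$, gives
$$\|f-g\|^2\le\gamma\,\alpha^\top(W-P)\alpha+\varepsilon\omega/2\le(\gamma+\varepsilon)\,\mathrm{OPT}_r(f).\qquad∎$$

*Proof of Corollary 1.* For $k=\lfloor(1+\delta)r\rfloor$ we have $k+1-r>\delta r$, so $\gamma<1+1/\delta$. Apply Theorem 2 with $\varepsilon=\min\{1/2,\,1+1/\delta-\gamma\}$, which has polynomial bit length. ∎

*Proof of Corollary 2.* The empirical distribution $\hat p$ satisfies $\mathbb E\|\hat p-p\|^2\le1/N$. Changing one sample changes $\|\hat p-p\|$ by at most $\sqrt2/N$. By McDiarmid's inequality, with probability at least $1-\eta$,
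$$\|\hat p-p\|\le\zeta:=\big(1+\sqrt{\log(1/\eta)}\big)/\sqrt N.$$
On this event, $\sqrt{\mathrm{OPT}_r(\hat p)}\le\sqrt{\mathrm{OPT}_r(p)}+\zeta$. Applying Corollary 1 to $\hat p$ gives
$$\|p-g\|\le\zeta+\sqrt{1+1/\delta}\,\big(\sqrt{\mathrm{OPT}_r(p)}+\zeta\big),$$
which implies the claim. ∎

## VI Hardness of approximation

*Proof of Theorem 3.* Set $\nu=2^{-15}c^{-2}$, take $\delta_0$ from SSEH, and put $\delta=\delta_0/4$. Consider a $\Delta$-regular instance on $n$ vertices. We may assume $d=\delta_0n\ge4$, since smaller instances have bounded size.

**Construction.** By bisection, find a rational $\theta>0$ with
$$\lambda:=1-\Delta\theta^2\in\Big[\frac1{256c},\frac1{128c}\Big].$$
The automaton has one state per vertex and a final state $\bot$. Write $\mathbf e_u$ for the coordinate vectors.

- Each directed edge $(u,v)$ is a letter, with matrix $\theta\,\mathbf e_u\mathbf e_v^\top$.
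- Each vertex $u$ is a letter, with matrix $\mathbf e_u\mathbf e_\bot^\top$.
- The initial vector is $\alpha=\sum_{u\ne\bot}\mathbf e_u$, and $\beta=\mathbf e_\bot$.

Thus $f(w)=\theta^\ell$ if $w$ lists the $\ell\ge0$ edges of a walk followed by its last vertex, and $f(w)=0$ otherwise. For vertices $u$, the functions $b_u:=f_{\mathbf e_u}$ have disjoint supports and sum to $f$. Also $\|b_u\|^2=\sum_\ell(\Delta\theta^2)^\ell=1/\lambda$. Set
$$r=n-d+1,\qquad\tau=2d/\lambda,\qquad k=\lfloor(1+\delta)r\rfloor\le n-d+1+d/4\le n-d/2.$$

**Yes case.** Delete the states in $S$, leaving $r$ states. The squared error is the total squared weight of the walks that meet $S$. Walks that start in $S$ contribute $d/\lambda$. Every other such walk uses one of at most $\nu d\Delta$ directed edges entering $S$. By regularity, the walks through a given directed edge contribute at most $\lambda^{-1}\theta^2\lambda^{-1}$. Since $\Delta\theta^2\le1$ and $\nu\le\lambda$,
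$$\mathrm{OPT}_r(f)\le d/\lambda+\nu d/\lambda^2\le\tau.$$

**No case.** We first extend the expansion bound to larger sets, as in [18]:
$$|S|\le32cd\quad\Longrightarrow\quad\mathbf 1_S^\top M\mathbf 1_S\le2(32c)^2\nu d=d/16.\tag{7}$$
If $|S|\le d$, enlarge $S$ to size $d$. Otherwise, a random $d$-subset of $S$ contains any given one or two vertices of $S$ with probability at least $d(d-1)/(32cd)^2\ge1/(2(32c)^2)$. Averaging the No condition over such subsets gives (7).

Suppose now that some $g$ with at most $k$ states has $\|f-g\|^2\le2c\tau$. Take $V$ from Lemma 2, and define a symmetric $n\times n$ matrix $H$ by
$$x^\top Hx=\lambda\operatorname{dist}\Big(\sum_ux_ub_u,\,V\Big)^2.$$
The functions $\sqrt\lambda\,b_u$ are orthonormal, so $0\preceq H\preceq I$ and $\operatorname{rank}(I-H)\le k$. Let $h_u=H_{uu}$.

For an edge letter $a=(u,v)$ we have $L_a\sum_{u'}x_{u'}b_{u'}=\theta x_ub_v$. Keeping only these letters in Lemma 2 gives
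$$H\succeq\Gamma:=\operatorname{diag}(\Gamma_u),\qquad\Gamma_u:=(1-\lambda)(Mh)_u\in[0,1].$$
Since $M$ is doubly stochastic, $\operatorname{Tr}\Gamma=(1-\lambda)\operatorname{Tr}H$. Therefore
$$4cd\ge\lambda\|f-g\|^2\ge\mathbf 1^\top H\mathbf 1\ge\mathbf 1^\top\Gamma\mathbf 1=(1-\lambda)\operatorname{Tr}H,$$
and so $\operatorname{Tr}H\le8cd$.

Let $S_1=\{u:\Gamma_u>1/2\}$ and $S_2=\{u:h_u>1/4\}$. Then $S_1\subseteq S_2$ and $|S_2|\le32cd$. For $u\in S_1$,
$$\tfrac12<(Mh)_u\le(M\mathbf 1_{S_2})_u+\tfrac14.$$
Summing over $S_1$ and using (7) gives $|S_1|\le4\cdot\mathbf 1_{S_2}^\top M\mathbf 1_{S_2}\le d/4$.

Finally, let $R$ be the orthogonal projector onto $\ker(I-H)$. Then $RH=R$, $\operatorname{Tr}R\ge n-k\ge d/2$ and $0\le R_{uu}\le1$. Because $H-\Gamma\succeq0$,
$$\frac d{16}\ge\lambda\operatorname{Tr}H=\operatorname{Tr}(H-\Gamma)\ge\operatorname{Tr}\big(R(H-\Gamma)\big)=\sum_uR_{uu}(1-\Gamma_u)\ge\frac12\Big(\frac d2-\frac d4\Big)=\frac d8.$$
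This is a contradiction. Hence $\mathrm{OPT}_k(f)\ge2c\tau>c\tau$. ∎
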